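# Joint Kernel Entropic Gromov–Wasserstein Embeddings Are Monochromatic

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint kernel entropic Gromov–Wasserstein (JK-EGW) alignment couples several modalities to one prescribed latent distribution, so that pairs of high kernel affinity land close together. We ask which eigenfunctions of the kernel make up the optimal embedding. Spectral methods suggest the leading ones. We prove that a Gaussian reference instead selects a single frequency far down the spectrum. Consider uniform data on a compact manifold of dimension at least two, an RBF or Matérn kernel of bandwidth $\ell\to0$, and normalized entropic regularization $\tau\in(0,1)$. With polylogarithmically many latent dimensions, the energy of every optimal embedding concentrates at the eigenvalue $1-(1-\tau+o(1))/(2\log(1/\ell))$. On the torus, with a wider latent space, the selection is exact. Every Fourier coefficient vanishes outside a shell of relative width $\ell^c$, whose radius is asymptotic to $\sqrt{1-\tau}/(\ell\sqrt{\log(1/\ell)})$. The proof turns JK-EGW into the design of a Gaussian random landscape and builds an optimality certificate from its highest peaks.

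## 1 Introduction

Many embedding methods minimize an affinity-weighted squared distance under a constraint that excludes constant maps. When the constraint fixes the covariance of the embedding, the solution consists of the leading eigenfunctions of the normalized kernel (Belkin and Niyogi, 2003). These functions vary slowly and describe the coarse organization of the data. This underlies standard guarantees for linear probes (HaoChen et al., 2021).

Wu, Zhu and Shi (2026) fix the entire latent distribution. Their JK-EGW objective couples each modality to a reference $\nu$ and embeds a point at the barycenter of its latent partners. They bound the effect of sampling and Mercer truncation on the optimal value, but do not describe the optimizer. This leaves a basic question: *which Mercer eigenfunctions does the optimal embedding use?*

We answer it for a standard Gaussian reference and small bandwidth. The kernel's spectrum decreases with frequency, so the kernel itself has no preferred wavelength. Nevertheless, the embedding selects one, of order $\ell\sqrt{\log(1/\ell)}$, and discards both longer and shorter waves.

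The reason is that a latent vector $Z$ defines a random landscape $x\mapsto\langle F(x),Z\rangle$ on the data space, and the coupling sends $Z$ to its highest peaks. Oscillation creates more peaks, and hence higher ones, while the kernel penalizes it. This balance predicts the typical frequency but not the shape of the spectrum. We determine the shape by comparing objective values of order $\log(1/\ell)$ to within $o(1/\log(1/\ell))$.

The paper makes three contributions.

1. We prove that optimal embeddings on compact manifolds concentrate at one eigenvalue. To leading order, its location does not depend on the manifold, its dimension, or the kernel profile (Theorem 4).
2. We prove exact vanishing outside a thin frequency shell on the torus (Theorem 5). This covers the periodized RBF kernel analyzed by Wu et al.
3. We construct an approximate optimality certificate and transfer it to all optimizers, without estimating their correlation functions (Proposition 7).

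### 1.1 Related Works

**Solvable Gromov–Wasserstein problems.** Explicit solutions are known for entropic inner-product GW between Gaussians (Le et al., 2022) and for GW between Euclidean spheres (Arya et al., 2023). Both are built from linear coordinates. Our lifting starts from those of Zhang et al. (2024) and Wu et al. (2026). Rioux et al. (2024) prove convexity of the lifted objective for large regularization.

**Alignment under a prescribed marginal.** The closest results concern joint-embedding architectures. Klindt et al. (2026) show that, for Gaussian data and a Gaussian embedding of equal dimension, the optimum spans the leading nonconstant eigenspace. Nicollier et al. (2026) extend this to other matched geometries. For wider Gaussian embeddings, Senge (2026, Section 10.37.6) gives a lower bound on the loss. We determine the spectrum of wide optima and find that it avoids the leading eigenspaces. Frequency rings also occur in models of grid cells (Sorscher et al., 2019), where the kernel's own spectrum peaks on a ring.

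**Gaussian landscapes.** Our peak estimates follow the first-moment reasoning of the random energy model (Derrida, 1981). We apply it to a localized version of Berry's (1977) random wave. We also use a concavity principle whose unregularized form appears in Lu (2026), who relates it to Gram inequalities of Wang and of Xu. We do not claim that principle as a contribution. For completeness, we derive its entropic form from an inequality of Cordero-Erausquin (2019).

### 1.2 Notation

Throughout, $\ell$ is sufficiently small and $L=\log(1/\ell)$. The constants $c,C>0$ may change between occurrences. They never depend on $\ell$ or on the latent dimension $d$. A quantity is *negligible* if it is $O(\ell^c)$ for some $c>0$. Multiplication by a power of $L$ preserves this property. An event holds *typically* if its complement has negligible probability. Unmarked norms and inner products of functions are those of $L^2(\mu)$.

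## 2 JK-EGW with a Gaussian Reference

### 2.1 Problem formulation

**Assumption 1 (Data and kernel).** Fix $m\ge2$, $M\ge1$ and $\gamma\in(0,1]$.

1. Each of the $M$ modalities is a copy of $(\mathcal M,\mu)$. Here $\mathcal M$ is the torus $\mathbb T=\mathbb R^m/\mathbb Z^m$ or a compact smooth $m$-dimensional submanifold of Euclidean space, possibly with boundary. Its volume measure $\mu$ has mass one.
2. The radial profile $k$ on $\mathbb R^m$ has Fourier transform $1/w(|\xi|^2/2)$, where
$$w(a)=e^a\quad\text{(RBF)}\qquad\text{or}\qquad w(a)=(1+a/p)^p,\ p>m/2\quad\text{(Matérn)}.$$
We set $k_\ell(x,y)=\ell^{-m}k(|x-y|/\ell)$, periodized when $\mathcal M=\mathbb T$.
3. The affinity between modalities $i$ and $j$ is $\Gamma_{ij}k_\ell$, where $\Gamma_{ii}=1$ and $\Gamma_{ij}=\gamma$ for $i\ne j$. The reference is $\nu=N(0,I_d)$.

Both profiles are bounded, radially decreasing probability densities with exponentially small tails. In both cases $w$ is convex and $w(0)=w'(0)=1$.

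Write $I(\pi)=D_{\rm KL}(\pi\|\mu\otimes\nu)$. JK-EGW minimizes
$$\mathcal E=\sum_{i,j}\Gamma_{ij}\iint k_\ell(x,x')|z-z'|^2\,d\pi^i(x,z)\,d\pi^j(x',z')+\epsilon\sum_iI(\pi^i)$$
over couplings $\pi^i$ of $\mu$ and $\nu$. Minimizers exist by weak compactness and lower semicontinuity. The *embedding* of a coupling is $Y(x)=\mathbb E[Z\mid X=x]$.

Let $T$ be the integral operator of $k_\ell$, and put
$$\bar\gamma=1+(M-1)\gamma,\qquad \tau=\frac{\epsilon}{4\bar\gamma},\qquad \mathcal V(\pi)=\langle Y,TY\rangle-2\tau I(\pi).$$
On the torus $T1=1$, so expanding the square gives
$$\mathcal E=2M\bar\gamma d-2\bar\gamma\sum_i\mathcal V(\pi^i)+2\gamma\sum_{i<j}\langle Y^i-Y^j,T(Y^i-Y^j)\rangle.\tag{1}$$
Thus, if a tuple is within $\alpha$ of the minimum, each of its couplings is within $\alpha$ of $V_d:=\max\mathcal V$.

The Gaussian entropy inequality gives $\|Y\|^2\le2I(\pi)$, so the optimal embedding on the torus is zero when $\tau\ge1$. From now on we fix $\tau\in(0,1)$.

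### 2.2 Variational lifting to a Gaussian landscape

In this subsection $\mathcal M=\mathbb T$. The eigenvalue of $T$ at $\omega\in2\pi\mathbb Z^m$ is
$$\lambda_\omega=1/w(a_\omega),\qquad a_\omega=\ell^2|\omega|^2/2.$$

For a bounded measurable map $F$ into any Euclidean space, let $R_F(x,y)=\langle F(x),F(y)\rangle$. If $G$ is a centered Gaussian field with such a covariance $R$, define
$$\Psi(R)=\inf_{h\text{ bounded}}\Big\{\mathbb E\log\int e^{G+h}d\mu-\int h\,d\mu\Big\}.$$

**Lemma 2 (Concavity).** *The functional $\Psi$ is concave in $R$.*

Let $\Omega=\{\omega\ne0:\lambda_\omega\ge\tau/2\}$. A *spectrum* is an even function $s:\Omega\to[0,\infty)$. It defines a field $G_s$ with covariance $R_s(x,y)=\sum_\omega s_\omega\cos\omega\cdot(x-y)$.

Given $G_s$, draw $X,X'$ independently from the Gibbs density proportional to $e^{G_s}$. Set
$$J(s)=2\,\mathbb E\log\int e^{G_s}d\mu-\tau\sum_\omega\frac{s_\omega}{\lambda_\omega},\qquad D_s(\omega)=\mathbb E\cos\omega\cdot(X-X')-1+\frac{\tau}{\lambda_\omega}.$$

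**Proposition 3 (Spectral lifting).**

*(a) For any coupling $\pi$, the spectrum $s^\pi_\omega=\lambda_\omega^2|\hat Y(\omega)|^2/\tau^2$ satisfies*
$$\mathcal V(\pi)/\tau\le J(s^\pi)-\tfrac12\sum_{\omega\notin\Omega}|\hat Y(\omega)|^2.$$

*(b) If $s$ has at most $d$ nonzero entries, then $V_d\ge\tau J(s)$.*

*(c) The function $J$ is concave with gradient $-D_s$, and*
$$\|D_s-D_{s'}\|_\infty^2\le8\sum_\omega(s_\omega-s'_\omega)\big(D_s(\omega)-D_{s'}(\omega)\big).\tag{2}$$

*(d) If $J(s)\ge0$, then $\|s\|_1\le CL$.*

Appendix A proves Proposition 3, and Appendix C proves Lemma 2.

## 3 Theoretical Analysis

### 3.1 Frequency selection

Under Assumption 1, there is a frequency
$$\kappa_*=\frac{\sqrt{1-\tau}+o(1)}{\ell\sqrt{\log(1/\ell)}}$$
for which both theorems below hold. Write $a_*=\ell^2\kappa_*^2/2$ and $\lambda_*=1/w(a_*)$, so that $1-\lambda_*\sim(1-\tau)/(2L)$. Let $(\phi_n)$ be an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_n$.

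**Theorem 4 (Spectral concentration).** *Suppose that $L^5\le d\le\ell^{-1/9}$ and that $(\pi^i)$ is within $\alpha\le1$ of the minimum of $\mathcal E$. Then each embedding $Y=Y^i$ satisfies $\|Y\|^2\ge cL$ and*
$$\sum_n\Big(\frac{1-\lambda_n}{1-\lambda_*}-1\Big)^2\,\frac{|\int Y\phi_n\,d\mu|^2}{\|Y\|^2}\le C\Big(\sqrt{L^5/d}+L\alpha+\ell^c\Big).$$
*On the torus, the upper bound on $d$ is unnecessary.*

For minimizers with $d\gg L^5$, the right side tends to zero. Then, for any fixed $\delta>0$, all eigenfunctions with $1-\lambda_n\le(1-\delta)(1-\lambda_*)$ together carry a vanishing fraction of the energy. On the torus, their number is of order $\ell^{-m}L^{-m/2}$. A covariance constraint would select the first $d$ nonconstant eigenfunctions.

**Theorem 5 (Exact selection on the torus).** *Let $\mathcal M=\mathbb T$ and $d\ge\ell^{-m}$. For every minimizer of $\mathcal E$, each embedding $Y^i$ is nonzero, and*
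$$\hat Y^i(\omega)=0\qquad\text{whenever}\qquad\big||\omega|/\kappa_*-1\big|>\ell^c.$$

Counting lattice points in the shell shows that each embedding spans $O(\ell^{-m+c})$ dimensions, however large $d$ is. It is also exactly uncorrelated with every function whose frequencies lie below the shell. In particular, for any fixed $f\in L^2(\mu)$, the variance of $f$ explained by the best affine probe of $Y^i$ tends to zero.

### 3.2 Proof Sketch

A heuristic explains the value of $\kappa_*$. A field with variance $\sigma^2$ and frequency $\kappa$ has about $\kappa^m$ peaks, the highest near $\sigma\sqrt{2m\log\kappa}$. This suggests
$$J\approx2\sigma\sqrt{2m\log\kappa}-2m\log\kappa-\tau\sigma^2(1+\ell^2\kappa^2/2),$$
which is maximized at $\kappa\sim\kappa_*$. The proof does not use this approximation. It computes the gradient of $J$ at an explicit candidate.

Let $b(x)$ be the average of $\cos(v\cdot x)$ over unit vectors $v\in\mathbb R^m$. Fix a smooth, radial, positive definite function $\varphi$, supported in the unit ball, with $\varphi(0)=1$. For parameters
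$$(\theta,\beta)\in\mathcal K=[\tau/2,(1+\tau)/2]\times[(1-\tau)/2,1],$$
set
$$u=\sqrt{2mL},\qquad\sigma=u/\theta,\qquad\kappa=\ell^{-1}\sqrt{\beta/L},\qquad\rho(x)=b(\kappa x)\varphi(x/\sqrt\ell).\tag{3}$$
The candidate is the stationary field $G$ on $\mathbb T$ with covariance $\sigma^2\rho$. It is nearly monochromatic, yet independent on sets at distance greater than $\sqrt\ell$.

**Lemma 6 (Two Gibbs samples).** *Let $X,X'$ be conditionally independent Gibbs samples of $G$. There are rotation-invariant measures $\eta$ on $\{|y|\le\sqrt L\}\subset\mathbb R^m$, continuous in $(\theta,\beta)$, such that the following hold uniformly on $\mathcal K$.*

*(a) $\sup_{\omega\in\Omega}\big|\mathbb E\cos\omega\cdot(X-X')-\int\cos(\ell\omega\cdot y)\,d\eta(y)\big|$ is negligible.*

*(b) $\eta\to(1-\theta)N(0,\frac\theta\beta I_m)$ weakly, and each moment of $\eta$ stays bounded.*

*(c) $\mathbb E\log\int e^Gd\mu\ge\sigma u-u^2/2-o(L)$.*

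By this lemma, $D(\omega)$ is a function of $a_\omega$ up to a negligible error. That function converges to
$$(1-\theta)e^{-\theta a/\beta}-1+\tau w(a),\tag{4}$$
which is strictly convex in $a$. At an optimum, $D$ is nonnegative and vanishes at every active frequency. A nonnegative strictly convex function has at most one zero, which explains the selection. Tuning the two parameters gives the following certificate.

**Proposition 7 (Approximate certificate).** *There are $a_*=(1-\tau+o(1))/(2L)$ and a spectrum $s^0$ with $J(s^0)\ge cL$ such that*
$$D_{s^0}(\omega)\ge c(a_\omega-a_*)^2-\ell^c\qquad(\omega\in\Omega).$$
*On the support of $s^0$, both $a_\omega-a_*$ and $D_{s^0}(\omega)$ are uniformly negligible.*

Concavity then gives Theorem 4 on the torus. Cutting a manifold into small, nearly flat cubes gives the general case. Finally, (2) transfers the certificate to every exact optimizer, which gives Theorem 5. Appendix B contains the proofs.

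## 4 Conclusion

Prescribing a wide Gaussian marginal makes JK-EGW a narrow band-pass method, although its kernel is low-pass. Our results concern the population objective with uniform data and isometric modalities, and the asymptotics are logarithmically slow. They do not cover curves, nonuniform densities, or $\epsilon=0$. The true width of the shell and the smallest latent dimension that produces selection remain open.

## Appendix A. Proofs for Section 2

### A.1 Gaussian interpolation

Let $X_1,X_2,\ldots$ be conditionally independent Gibbs samples of $G+h$. Move the covariance of $G$ in a direction $B$, and write $B_{ij}=B(X_i,X_j)$. Gaussian integration by parts gives the standard formulas
$$\partial_B\,\mathbb E\log\int e^{G+h}d\mu=\tfrac12\mathbb E[B_{11}-B_{12}],\tag{5}$$
$$\partial_B\,\mathbb Ef(X_1,X_2)=\mathbb E\big[f(X_1,X_2)(B_{12}-2B_{13}-2B_{23}+3B_{34})\big].\tag{6}$$
In (6), $f$ is bounded and $B(x,x)$ is constant. By (5), $|\Psi(R)-\Psi(R')|\le\|R-R'\|_\infty$.

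### A.2 Proof of Proposition 3

Apply the Gibbs variational inequality conditionally on $Z$. For every coupling $\pi$, this gives
$$\langle F,Y\rangle-I(\pi)\le\Psi(R_F).\tag{7}$$
Suppose $R_F$ is stationary. Draw $Z\sim\nu$, and then draw $X$ with density proportional to $e^{\langle F(x),Z\rangle}$. By stationarity $X$ is uniform, so this coupling is admissible. Its left side in (7) equals $\mathbb E\log\int e^{\langle F,Z\rangle}d\mu$. Hence $h=0$ attains the infimum defining $\Psi(R_F)$.

**(a)** Write $y_\omega=|\hat Y(\omega)|^2$ and $s=s^\pi$. Note that $y_0=0$. Fix a finite symmetric set $\Omega'$ disjoint from $\Omega$. Define $\hat F=\lambda\hat Y/\tau$ on $\Omega$, $\hat F=\hat Y$ on $\Omega'$, and $\hat F=0$ elsewhere.

By Lemma 2, averaging $R_F$ over translations cannot decrease $\Psi$. The average is the covariance of $G_s$ plus an independent stationary field of variance $\sum_{\Omega'}y_\omega$. Applying Jensen's inequality to that field gives
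$$2\Psi(R_F)\le2\Psi(R_s)+\sum_{\Omega'}y_\omega.$$
Since $\langle F,Y\rangle=\tau\sum_\Omega s_\omega/\lambda_\omega+\sum_{\Omega'}y_\omega$, inequality (7) yields
$$-2I(\pi)\le2\Psi(R_s)-2\tau\sum_\Omega\frac{s_\omega}{\lambda_\omega}-\sum_{\Omega'}y_\omega.$$
Let $\Omega'$ exhaust the complement of $\Omega$. Then add the bound
$$\langle Y,TY\rangle/\tau\le\tau\sum_\Omega s_\omega/\lambda_\omega+\tfrac12\sum_{\omega\notin\Omega}y_\omega.$$

**(b)** Give $F$ the two coordinates $\sqrt{2s_\omega}(\cos\omega\cdot x,\sin\omega\cdot x)$ for each active pair $\pm\omega$, and pad with zeros. Then $R_F=R_s$. Use its Gibbs coupling together with
$$\langle Y,TY\rangle/\tau\ge2\langle F,Y\rangle-\tau\langle F,T^{-1}F\rangle.$$

**(c)** Concavity follows from Lemma 2, and the gradient from (5). We prove (2) by the usual co-coercivity argument. On stationary directions, the form
$$\mathcal Q(B,B')=\partial_B\,\mathbb EB'_{12}$$
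is $-2$ times the Hessian of $\Psi$. It is positive semidefinite at interior spectra, and at all spectra by continuity. By (6), $\mathcal Q(B',B')\le8$ for $B'(x,y)=\cos\omega\cdot(x-y)$.

Take $B=R_s-R_{s'}$ and integrate along the segment from $s'$ to $s$. Cauchy–Schwarz gives
$$|D_s(\omega)-D_{s'}(\omega)|^2\le8\int_0^1\mathcal Q_t(B,B)\,dt.$$
This integral equals the sum in (2).

**(d)** Frequencies in $\Omega$ have size $O(1/\ell)$. By Bernstein's inequality, there is a grid of $O(\ell^{-m})$ points on which every trigonometric polynomial with these frequencies attains half its supremum norm. Therefore
$$J(s)\le2\,\mathbb E\|G_s\|_\infty-\tau\|s\|_1\le C\sqrt{L\|s\|_1}-\tau\|s\|_1.\qquad\blacksquare$$

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 6

Write $\mathcal Z=\int e^Gd\mu$, $g=e^G/\mathcal Z$ and $\Delta=(X-X')/\ell$, representing $X-X'$ in $[-\frac12,\frac12)^m$. Let $\eta$ be the rotation average of the law of $\Delta$ restricted to $|\Delta|\le\sqrt L$. It is continuous in the parameters by (6).

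All estimates below are uniform on $\mathcal K$. Limits are taken along arbitrary sequences with $\ell\to0$ and convergent parameters. Recall that $e^{-u^2/2}=\ell^m$. Since $m\ge2$, we have $|b(x)|<1$ for $x\ne0$, and $b(x)\to0$ at infinity.

**Step 1: the height of a sample.** The covariance of $G(\cdot/\kappa)/\sigma$ has uniformly bounded derivatives of each order. By Sobolev embedding, the supremum of $|\nabla^jG|$ on a ball of radius $O(1/\kappa)$ has mean $O(\sigma\kappa^j)$. Gaussian concentration and a union bound over $O(\kappa^m)$ balls give
$$\mathbb P\big(\|\nabla^jG\|_\infty>t\sigma u\kappa^j\big)\le\ell^{\,t}\qquad(j\le2,\ t\ge C).\tag{8}$$
Thus typically $\|\nabla G\|_\infty\le L/\ell$. Since $g$ integrates to one, typically
$$\max g\le C(L/\ell)^m.\tag{9}$$

A grid with spacing of order $L/\kappa$ has $\ell^{-m+o(1)}$ points, with pairwise correlations $o(1)$. The Sudakov–Fernique inequality gives $\mathbb E\max G\ge(1-o(1))\sigma u$. Now $\log\mathcal Z=\max G-\log\max g$. By concentration and (9), for each fixed $\delta>0$, typically
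$$\log\mathcal Z\ge\sigma u-u^2/2-\delta u^2.\tag{10}$$
Together with (8), this proves (c).

For $0\le t\le\sigma^2$, the inequality $e^G1_{\{G\le t\}}\le e^{t+(t/\sigma^2)(G-t)}$ gives
$$\mathbb E\int e^G1_{\{G\le t\}}d\mu\le e^{t-t^2/(2\sigma^2)}.$$
At $t=(1-\delta)\sigma u$, the exponent is at most $\sigma u-u^2/2-\delta(1/\theta-1)u^2$. Comparing with (10) for a smaller $\delta$ shows that typically $G(X)\ge(1-\delta)\sigma u$.

Let $E_0$ be any event for the field, and let $E_x$ be its translate to $x$. By (9) and stationarity, for each fixed $\delta\in(0,1)$,
$$\mathbb P(E_X)\le C(L/\ell)^m\,\mathbb P\big(E_0,\ G(0)\ge(1-\delta)\sigma u\big)+\text{negligible}.\tag{11}$$
Taking $E_0=\{G(0)>(1+\delta)\sigma u\}$ shows that typically
$$|G(X)/(\sigma u)-1|\le\delta.\tag{12}$$

**Step 2: intermediate distances.** We claim that, for every fixed $\delta_0>0$,
$$\mathbb P\big(\delta_0\ell\sqrt L\le|X-X'|\le\ell^{1/5}\big)\quad\text{is negligible}.\tag{13}$$
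Apply (9) and (12) to both samples, and use the Gaussian tail bound for $G(0)+G(x)$. Up to a negligible term, the probability is at most
$$C(L/\ell)^{2m}\int_{\delta_0\ell\sqrt L\le|x|\le\ell^{1/5}}\ell^{\,2m(1-\delta)^2/(1+\rho(x))}\,dx.$$
On the part $|x|\le L/\kappa$, the volume is $\ell^{m-o(1)}$ and $\rho\le1-c_0$, where $c_0=c_0(\delta_0)>0$. On the rest, the volume is $O(\ell^{m/5})$ and $\rho=o(1)$. Both contributions are negligible when $\delta$ is small enough.

**Step 3: the shape of a peak.** The field $G(\cdot)-\rho(\cdot)G(0)$ is independent of $G(0)$. Fix $\delta>0$, and let $E_0$ be the event that its Hessian exceeds $\delta\sigma u\kappa^2$ in norm somewhere in $|x|\le\ell\sqrt L$. By Gaussian concentration, $\mathbb P(E_0)$ is negligible. By independence and (11), used with a sufficiently small height tolerance, so is $\mathbb P(E_X)$.

On this ball,
$$\nabla^2\rho(x)=-\frac{\kappa^2}{m}\big(I_m+O(\kappa^2|x|^2)+o(1)\big),\qquad\frac{\ell^2\sigma u\kappa^2}{m}=\frac{2\beta}\theta.$$
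Define $Q=-\frac{\ell^2}2\int_0^1\nabla^2G(X-t\ell\Delta)\,dt$. By (8), $\mathbb E|Q|^2\le C$. By the preceding estimates and (12), for every $\delta>0$, typically
$$\Big|Q-\frac\beta\theta I_m\Big|\le\delta+C|\Delta|^2/L\qquad\text{whenever }|\Delta|\le\sqrt L.\tag{14}$$

Let $f$ be a smooth vector field supported in $|y|\le\sqrt L$. Integrate by parts in each variable against $g(x)g(x')$, and subtract the two identities. This gives the Stein identity
$$\mathbb E\operatorname{div}f(\Delta)=-\tfrac\ell2\,\mathbb E\big[f(\Delta)\cdot(\nabla G(X)-\nabla G(X'))\big]=\mathbb E[f(\Delta)\cdot Q\Delta].\tag{15}$$

Choose $\delta_0<1/2$ so small that typically $Q\succeq\frac\beta{2\theta}I_m$ whenever $|\Delta|\le2\delta_0\sqrt L$. Let $\chi$ be a smooth cutoff supported in that ball and equal to one on the ball of half the radius. Apply (15) to $f(y)=\chi(y)|y|^{2j-2}y$. The atypical event contributes negligibly, and by (13) so does the term containing $\nabla\chi$. Hence
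$$\frac\beta{2\theta}\,\mathbb E[\chi(\Delta)|\Delta|^{2j}]\le(m+2j-2)\,\mathbb E[\chi(\Delta)|\Delta|^{2j-2}]+o(1).$$
Induction on $j$, together with (13), bounds every moment of $\eta$.

By (14) and (15), every weak limit of the restricted law of $\Delta$ satisfies $\int\operatorname{div}f=\frac\beta\theta\int f\cdot y$ for all smooth compactly supported $f$. It is therefore a multiple of $N(0,\frac\theta\beta I_m)$.

To find its mass, use Gaussian integration by parts:
$$\mathbb EG(X)=\sigma^2\big(1-\mathbb E\rho(X-X')\big).$$
By (8) and (12), $\mathbb E\rho(X-X')\to1-\theta$. The function $\rho$ vanishes beyond distance $\sqrt\ell$, and $\rho(\ell y)\to1$ locally uniformly. Thus (13) and the moment bounds show that the mass is $1-\theta$. This proves (b).

**Step 4: symmetry.** Let $S$ be a deterministic set. Since $\mathbb Eg=1$, conditioning the Gibbs measure to avoid $S$ changes the law of $(X,X')$ by at most $2\mu(S)$ in total variation. We use this twice.

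First take $S=\{\frac15+\sqrt\ell\le|x|\le\frac15+2\sqrt\ell\}$. The fields inside and outside this shell are independent, and the inner field is rotation invariant in law. After conditioning, the law of $\Delta$ on the event $\{|X|\le\frac15,\ |\Delta|\le\sqrt L\}$ is therefore rotation invariant. Before conditioning, $X$ is uniform and independent of $\Delta$, by stationarity. So the restricted law of $\Delta$ is within $O(\sqrt\ell)$ of $\eta$ in total variation.

Next fix $\omega\in\Omega$. Some coordinate of $\omega/2\pi$ is a nonzero integer of size $O(1/\ell)$. It has at most four prime factors of size at least $\ell^{-1/4}$. We may thus choose a prime $n\in[\ell^{-1/4},2\ell^{-1/4}]$ that does not divide it.

Divide $\mathbb T$ into $N=n^m$ equal cubes with centers $x_1,\ldots,x_N$. Then $\sum_je^{i\omega\cdot x_j}=0$. Let $S$ be the $\sqrt\ell$-neighborhood of the faces, which has volume $O(\ell^{1/4})$. The fields on the trimmed cubes are independent and identically distributed up to translation. After conditioning, exchangeability gives
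$$\mathbb E\big[e^{i\omega\cdot(X-X')};\ \text{different cubes}\big]=q\sum_{j\ne j'}e^{i\omega\cdot(x_j-x_{j'})}=-Nq$$
for some $q$ with $|q|\le1/(N(N-1))$. This is negligible.

By (13) and the bound on $\mu(S)$, the event that both samples lie in the same cube differs negligibly from $\{|\Delta|\le\sqrt L\}$. This proves (a). $\blacksquare$

### B.2 Proof of Proposition 7

Let $A$ solve $w(A)=2/\tau$, so that $a_\omega\le A$ on $\Omega$. Define
$$H(a)=\int\cos(\sqrt{2a}\,y_1)\,d\eta(y)-1+\tau w(a).$$
The $j$th derivative in $a$ of the integrand is bounded by $C_j|y|^{2j}$. By Lemma 6(b), $H$ converges to (4) in $C^2[0,A]$, uniformly on $\mathcal K$. Since $w$ is convex, $c\le H''\le C$ on this interval.

Consider the continuous map
$$(\theta,\beta)\longmapsto\big(H(\beta/2L),\,H'(\beta/2L)\big).$$
It converges uniformly to $(\tau-\theta,\ \tau-\theta(1-\theta)/\beta)$. The only zero of this limit is the interior point $(\tau,1-\tau)$, and that zero is nondegenerate. By stability of the Brouwer degree, the map has a zero $(\theta_\ell,\beta_\ell)\to(\tau,1-\tau)$.

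Fix these parameters, and put $\kappa_*=\kappa$ and $a_*=\beta_\ell/(2L)$. Then
$$c(a-a_*)^2\le H(a)\le C(a-a_*)^2\qquad(0\le a\le A).\tag{16}$$

The Fourier coefficient of $\sigma^2\rho$ at $\omega$ is the average of $\sigma^2\ell^{m/2}\hat\varphi(\sqrt\ell(\omega-\kappa v))$ over unit vectors $v$. Let $s^0$ retain the coefficients with $||\omega|-\kappa|\le\ell^{-3/4}$. These frequencies lie in $\Omega$ and satisfy $|a_\omega-a_*|\le C\ell^{1/4}$.

Since $\hat\varphi$ decays rapidly, the discarded coefficients have negligible sum. By (6) and Lemma 6(a), $D_{s^0}(\omega)-H(a_\omega)$ is uniformly negligible on $\Omega$. With (16), this proves the claims about $D_{s^0}$. Finally, (5) and Lemma 6(c) give
$$J(s^0)\ge2\sigma u-u^2-\tau\sigma^2-o(L)=(1/\tau-1-o(1))u^2.\qquad\blacksquare$$

### B.3 Proof of Theorem 5

By Proposition 3(d), $J$ attains its maximum. Let $s^*$ be any maximizer. Both $\|s^*\|_1$ and $\|s^0\|_1$ are $O(L)$. The first-order conditions say that $D_{s^*}\ge0$, with equality on the support of $s^*$. Therefore (2) and Proposition 7 give
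$$\|D_{s^*}-D_{s^0}\|_\infty^2\le8\sum_\omega s^0_\omega D_{s^0}(\omega)-8\sum_\omega s^*_\omega D_{s^0}(\omega)\le\ell^c.$$
If $s^*_\omega>0$, it follows that
$$0=D_{s^*}(\omega)\ge c(a_\omega-a_*)^2-\ell^c.$$
Since $a_*$ has order $1/L$, every maximizer is supported in the asserted shell.

The shell contains $O(\kappa_*^m)=o(\ell^{-m})$ frequencies. So $V_d=\tau\max J>0$ by Proposition 3(a,b). By (1), each coupling $\pi$ of a minimizing tuple attains $V_d$, and its embedding is therefore nonzero. Proposition 3(a) now forces $\hat Y=0$ outside $\Omega$ and forces $s^\pi$ to maximize $J$. $\blacksquare$

### B.4 Proof of Theorem 4

**The torus.** We compress $s^0$ using random Fourier features (Rahimi and Recht, 2007). Draw $n=\lfloor d/2\rfloor$ frequencies independently from $s^0/\|s^0\|_1$. For each draw $\omega$, put mass $\|s^0\|_1/(2n)$ at each of $\pm\omega$, and call the resulting spectrum $s^1$.

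Apply Hoeffding's inequality on the grid from Proposition 3(d). With positive probability,
$$\|R_{s^1}-R_{s^0}\|_\infty\le CL\sqrt{L/d}.$$
The penalty in $J$ changes negligibly, because $\lambda_\omega$ varies negligibly on the support of $s^0$. Hence, by (5) and Proposition 3(b),
$$V_d\ge\tau J(s^0)-CL^{3/2}d^{-1/2}-\ell^c.$$

Suppose $\mathcal V(\pi)\ge V_d-\alpha$ with $\alpha\le2$. Then $\|Y\|^2\ge\mathcal V(\pi)\ge cL$, and $\|s^\pi\|_1\le CL$ by Proposition 3(a,d). Concavity and Proposition 7 give
$$J(s^\pi)\le J(s^0)-c\sum_\Omega s^\pi_\omega(a_\omega-a_*)^2+\ell^c.$$
On $\Omega$, we have $|\hat Y(\omega)|^2\le4s^\pi_\omega$ and $|\lambda_\omega-\lambda_*|\le C|a_\omega-a_*|$. Combining these bounds with Proposition 3(a) yields
$$\|(T-\lambda_*)Y\|^2\le C\big(L^{3/2}d^{-1/2}+\alpha+\ell^c\big).\tag{17}$$
Divide by $(1-\lambda_*)^2\|Y\|^2\ge c/L$ and use (1). This proves the theorem on $\mathbb T$.

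**General manifolds.** Write $k_\ell^{\mathbb T}$ for the periodized kernel. We construct a measure isomorphism $\Theta:\mathbb T\to\mathcal M$ such that
$$\iint\big|k_\ell(\Theta x,\Theta y)-k_\ell^{\mathbb T}(x,y)\big|\,dx\,dy\le C\ell^{1/4}.\tag{18}$$

Fix a triangulation of $\mathcal M$ in which each simplex lies in a volume-preserving chart. Pack each simplex with coordinate cubes of side $\ell^{1/4}$. On each cube, change coordinates by a linear map of determinant one, so that the chart's differential is isometric at the center. The cube becomes a parallelepiped of bounded eccentricity. On it, the chart distorts ambient distances by a factor $1+O(\ell^{1/4})$.

Pack these parallelepipeds with cubes of side $1/n$, where $n=\lceil\ell^{-1/2}\rceil$. The two packings omit volume $O(\ell^{1/4})$, and there are at most $n^m$ small cubes. Identify them with distinct cells of the standard grid on $\mathbb T$. Identify the remainders by any measure isomorphism.

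The profile is radially decreasing. So, for pairs in the same identified cell, the manifold kernel lies between $\ell^{-m}k((1\pm C\ell^{1/4})|x-y|/\ell)$. These pairs contribute $O(\ell^{1/4})$ to (18), and they carry mass $1-O(\ell^{1/4})$ under both kernels. The same local comparison and the exponential tails give
$$\sup_x\int k_\ell(x,y)\,d\mu(y)\le1+C\ell^{1/4}.$$
The remaining pairs thus have mass $O(\ell^{1/4})$ under both kernels. This proves (18).

Identify the two spaces through $\Theta$, and let $r(x)$ be the inner integral in (18). Then $r\le C$ and $\|r\|\le C\ell^{1/8}$. For every coupling, Cauchy–Schwarz gives
$$\mathbb E[r(X)|Z|^2]\le Cd\,\ell^{1/8},$$
which is negligible for $d\le\ell^{-1/9}$.

Since $|z-z'|^2\le2|z|^2+2|z'|^2$, the two JK-EGW objectives differ negligibly, uniformly over tuples. The given tuple is therefore within $\alpha+\ell^c$ of the minimum on the torus. Hence $\|Y\|^2\ge cL$, and (17) holds for the torus operator $T^{\mathbb T}$.

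Finally, Cauchy–Schwarz and Jensen's inequality give
$$\|(T-T^{\mathbb T})Y\|^2\le C\int r|Y|^2d\mu\le C\,\mathbb E[r(X)|Z|^2].$$
So (17) also holds for $T$, and the theorem follows. $\blacksquare$

## Appendix C. Proof of the Auxiliary Lemma

We prove Lemma 2 using Theorem 4 of Cordero-Erausquin (2019), which states the following. Let $W$ be an integrable $C^2$ map from $\mathbb R^n$ to positive definite matrices. Suppose that, at every point and for every matrix $U$ with columns $u_1,\ldots,u_n$,
$$\mathcal R_W(U):=\sum_{j,j'}\big[\langle W^{-1}\partial_jW\,u_j,\partial_{j'}W\,u_{j'}\rangle-\langle\partial_{jj'}W\,u_j,u_{j'}\rangle\big]\ge0.$$
Then every $C^1$ vector field $f$ with $\int\langle Wf,f\rangle<\infty$ satisfies
$$\min_v\int\langle W(f-v),f-v\rangle\le\int\sup_U\Big\{2\sum_j\langle W\partial_jf,u_j\rangle-\mathcal R_W(U)\Big\}.\tag{19}$$

**Reduction to finitely many points.** By the Lipschitz bound following (5), it suffices to treat fields that are constant on the cells $0,\ldots,n$ of a common partition. By Jensen's inequality, $h$ may also be taken constant on cells. If the cell masses are $p_i>0$, then up to an additive constant,
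$$\Psi=\min_{h\in\mathbb R^n}\Big\{\mathbb E\Lambda(\xi+h)-\sum_{i\ge1}p_ih_i\Big\},\qquad\Lambda(y)=\log\Big(1+\sum_{i\ge1}e^{y_i}\Big).$$
Here $\xi_i=G_i-G_0$, whose covariance $\Sigma$ is linear in $R$. By continuity we may assume $\Sigma\succ0$. The function being minimized is coercive and has a positive definite Hessian in $h$. Its minimum is therefore smooth in $\Sigma$.

**The second derivative.** Put $q=\nabla\Lambda$ and $P=\nabla^2\Lambda$. The derivatives of $\Lambda$ are the cumulants of a random vector $E\in\{0,e_1,\ldots,e_n\}$ with mean $q$. For symmetric $B$, let $S_B=(E-q)^\top B(E-q)$. Then
$$\Lambda^{(3)}(B,\cdot)=\operatorname{Cov}(S_B,E),\qquad\Lambda^{(4)}(B,B)=\operatorname{Var}S_B-2\operatorname{tr}(BPBP).\tag{20}$$
Moreover, $S_B=(\operatorname{diag}B-2Bq)\cdot E+q^\top Bq$ is affine in $E$. By the heat equation,
$$\begin{aligned}\partial_B^2\Psi&=\min_v\mathbb E\big[\tfrac14\Lambda^{(4)}(B,B)+\Lambda^{(3)}(B,v)+v^\top Pv\big]\\&=\min_v\mathbb E\big[(Bq-v)^\top P(Bq-v)\big]-\tfrac12\mathbb E\operatorname{tr}(BPBP).\end{aligned}\tag{21}$$
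The second line absorbs $\frac12\operatorname{diag}B$ into $v$.

**Its sign.** Let $\bar U=(U+U^\top)/2$. Since $S_{\bar U}$ is affine in $E$, the first part of $\mathcal R_P(U)$ equals $\operatorname{Var}S_{\bar U}$. Thus (20) gives
$$\mathcal R_P(U)=2\operatorname{tr}(\bar UP\bar UP).$$
Let $e^{-\psi}$ be the Gaussian density of $\xi+h$ at the optimal $h$, and take $W=e^{-\psi}P$. Then
$$\mathcal R_W(U)=e^{-\psi}\Big[\mathcal R_P(U)+\sum_{j,j'}\partial_{jj'}\psi\,\langle Pu_j,u_{j'}\rangle\Big]\ge2e^{-\psi}\operatorname{tr}(\bar UP\bar UP).$$
Apply (19) to $f=Bq$, whose Jacobian is $BP$. The integrand on its right side is at most
$$e^{-\psi}\sup_{\bar U}\big\{2\operatorname{tr}(BP\bar UP)-2\operatorname{tr}(\bar UP\bar UP)\big\}=\tfrac12e^{-\psi}\operatorname{tr}(BPBP).$$
Hence (21) is nonpositive, and $\Psi$ is concave. $\blacksquare$
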